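# A Short Proof of the Pointwise $L_p$ Rate for Nearest Neighbor Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_n$ be a weighted nearest neighbor estimate of $m(x)=E(Y\mid X=x)$, computed from $n$ independent copies of a random vector $(X,Y)$ in $R^d\times R$. Assume that $m$ is Lipschitz, that $E|Y|^p<\infty$ for some $p\ge 2$, and that the weights satisfy condition (I) below, which concentrates them on about $n^{2/(d+2)}$ neighbors. A theorem of Wei and Su (1986) states that $E|m_n(x)-m(x)|^p=O(n^{-p/(d+2)})$ for almost every $x$ with respect to the law of $X$. We give a short proof, valid for every norm and every law of $X$, with distance ties broken by indices. It rests on one observation: once the other sample points are fixed, the positions at which a given point is among the $k$ nearest neighbors of $x$ form a ball centered at $x$. Apart from elementary facts, only the Marcinkiewicz–Zygmund inequality is quoted without proof.

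## 1. Introduction and the main result

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times R$, and let $\mu$ be the law of $X$. Fix any norm $\|\cdot\|$ on $R^d$, for instance the Euclidean or the maximum norm. Given $x$, rank the observations so that

$$\|X_{R_1}-x\|\le\|X_{R_2}-x\|\le\cdots\le\|X_{R_n}-x\|,$$

the smaller index coming first in case of a tie. For nonnegative numbers $C_{n1},\dots,C_{nn}$ with sum 1, the nearest neighbor estimate of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_i,\qquad W_{nR_j}(x)=C_{nj}.$$

Stone [1] established the universal consistency of such estimates, and Devroye [2] proved their $L_p$ convergence at $\mu$-almost every point. Györfi [3] studied rates without assuming a density. Wei and Su [4] gave the pointwise $L_p$ rate under the following condition.

**(I)** There are integers $k_n$ and positive constants $c_1,c_2,b$ such that, for all large $n$,

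$$c_1\le k_n n^{-\frac{2}{d+2}}\le c_2,\qquad C_{nj}\le \frac{b}{k_n}\quad(j\le k_n),\qquad C_{nj}\le b\,n^{-\frac1{d+2}-1}\quad(j>k_n).$$

Equal weights on the first $\lfloor n^{2/(d+2)}\rfloor$ neighbors are an example.

**Theorem** (Wei and Su [4]). *Suppose that*

(i) *$E|Y|^p<\infty$ for some $p\ge2$;*

(ii) *$|m(y)-m(z)|\le L\|y-z\|$ for some constant $L$ and all $y,z$;*

(iii) *the weights satisfy* (I).

*Then, for $\mu$-almost every $x$,*

$$E|m_n(x)-m(x)|^p=O\big(n^{-\frac{p}{d+2}}\big).$$

The proof in [4] treats the first $k_n$ neighbors and the remaining ones separately. It conditions on order statistics of the distances and evaluates a beta integral. This gives the rate up to an arbitrarily slowly growing factor, which a further lemma removes.

Here we condition instead on all observations but one (Lemma 2). No law of an order statistic is needed and no extra factor appears. The argument also covers two points that [4] leaves unaddressed.

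* The conditional formulas in [4] are those for a continuously distributed distance $\|X-x\|$. In our proof a tie only decides whether a ball is open or closed.
* The estimate leading to (14) in [4] uses $C_{nj}=O(n^{-p/(d+2)-1})$ for $j>k_n$, which is stronger than (I). We use only (I), so both versions of the hypothesis are covered.

Several ingredients are borrowed. Devroye [2] and Wei and Su [4] already use the Marcinkiewicz–Zygmund inequality with Jensen's inequality for the noise, a maximal function, and a comparison of $\mu$ with Lebesgue measure. Lemma 1 is the classical maximal theorem that goes with Besicovitch's covering argument. For completeness we include the standard proof, in a form close to that in Aldaz [5].

Leaving out one observation is also a familiar device. The closest use we know is by Györfi, Pestov, Walk and Weiss [6], who compute the probability that a given point is selected in order to study the integrated squared error when there are no ties. The elementary binomial bound (6) appears there too. For the role of ties in pointwise convergence with one neighbor, see Cesari and Colomboni [7]. The contribution of this note is the shorter route to the theorem.

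## 2. Proof of the theorem

We write $S(x,r)$ for the open ball with center $x$ and radius $r$. A *ball about $x$* may be open or closed and may have radius zero. For a random variable $\xi$, put $\|\xi\|_p=(E|\xi|^p)^{1/p}$. Constants implied by $O(\cdot)$ may depend on $x$, but not on $n$.

The Marcinkiewicz–Zygmund inequality [8] says that for $p\ge2$ there is a constant $K_p$, depending only on $p$, such that independent centered $\xi_1,\dots,\xi_n\in L_p$ satisfy

$$E\Big|\sum_i\xi_i\Big|^p\le K_p\,E\Big(\sum_i\xi_i^2\Big)^{p/2}.\tag{1}$$

**Lemma 1** (classical). *Let $\nu$ be a finite Borel measure on $R^d$. For $\mu$-almost every $x$ there is $M<\infty$ such that $\nu(B)\le M\mu(B)$ for every ball $B$ about $x$.*

**Proof.** Fix $t,T>0$ and a finite set $F$ of positive rationals. Call $S(x,r)$ *heavy* if $\|x\|\le T$, $r\in F$ and $\nu(S(x,r))>t\mu(S(x,r))$. Let $A$ be the Borel set of centers of heavy balls. Select heavy balls successively, each of largest radius among those whose centers are not yet covered. The distance between two selected centers is at least the larger of the two radii. Since $A$ is bounded, the selection stops, and the selected balls then cover $A$.

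Suppose that a point, which we take as the origin, lies in two selected balls with centers $u,v$, where $\|u\|\le\|v\|$. Then $\|u-v\|>\|v\|$, so $u\ne0$ and

$$\Big\|u-\frac{\|u\|}{\|v\|}v\Big\|\ge\|u-v\|-(\|v\|-\|u\|)>\|u\|.$$

Thus the unit vectors $u/\|u\|$ and $v/\|v\|$ are more than 1 apart. A set of unit vectors so separated has at most $3^d$ elements, because the balls of radius $1/2$ about them are disjoint and lie in a ball of radius $3/2$. Hence no point lies in more than $3^d$ selected balls, and $\mu(A)\le3^d\nu(R^d)/t$.

Let $F$ increase to all positive rationals, let $T\to\infty$, and then let $t\to\infty$. This proves the assertion for open balls of rational radius. Every ball about $x$ is empty or a monotone limit of these. ∎

For given $x$ and $k$, let $I_i$ be the indicator of the event $i\in\{R_1,\dots,R_k\}$. Note that $\sum_iI_i=k$.

**Lemma 2.** *Let $1\le k<n$, and let $g\ge0$ be measurable with $E[g(X,Y);X\in B]\le M\mu(B)$ for every ball $B$ about $x$. Then*

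$$E\sum_{i=1}^n I_i\,g(X_i,Y_i)\le Mk.$$

**Proof.** Fix $i$. Rank the other $n-1$ points by the same rule, and let $X_l$ be the $k$-th of them. Then $I_i=1$ exactly when $X_i$ precedes $X_l$. This means $X_i\in B_i$, where $B_i$ is the ball about $x$ of radius $\|X_l-x\|$, closed if $i<l$ and open if $i>l$. The ball $B_i$ is determined by the other points, which are independent of $(X_i,Y_i)$. Conditioning on them gives

$$E[I_i\,g(X_i,Y_i)]\le M\,E\mu(B_i)=M\,EI_i.$$

Now sum over $i$. ∎

**Proof of the theorem.** Put $Z=Y-m(X)$ and $Z_i=Y_i-m(X_i)$. By (i) and Jensen's inequality, $m(X)$ and $Z$ belong to $L_p$. Apply Lemma 1 to the finite measure

$$\nu(A)=E[|Z|^p;X\in A]+\int_Ae^{-\|y\|}\,dy,$$

and fix $x$ outside the exceptional null set. The two terms of $\nu$ give constants $M<\infty$ and $c>0$ such that

$$E[|Z|^p;X\in B]\le M\mu(B)\quad\text{for every ball }B\text{ about }x,\tag{2}$$

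$$\mu(S(x,r))\ge c\,r^d\quad\text{for }0<r\le1.\tag{3}$$

Write $h=n^{-1/(d+2)}$, $k=k_n$ and $W_i=W_{ni}(x)$, and take $n$ large, so that in particular $k<n$. Condition (I) gives $c_1h^{-2}\le k\le c_2nh^d$ and

$$W_i\le\frac bk,\qquad W_i\le\frac{bh}{n}\ \text{ if }I_i=0.\tag{4}$$

Since $\sum_iW_i=1$,

$$m_n(x)-m(x)=\sum_iW_iZ_i+\sum_iW_i\big(m(X_i)-m(x)\big).\tag{5}$$

It suffices to show that each sum has $L_p$ norm $O(h)$.

*The first sum.* Given $X_1,\dots,X_n$, the $W_i$ are constants and the $Z_i$ are independent and centered. Apply (1) conditionally, then $W_i^2\le(b/k)W_i$, then Jensen's inequality:

$$E\Big|\sum_iW_iZ_i\Big|^p\le K_p\Big(\frac bk\Big)^{p/2}E\Big(\sum_iW_iZ_i^2\Big)^{p/2}\le K_p\Big(\frac bk\Big)^{p/2}E\sum_iW_i|Z_i|^p.$$

By (4), $W_i\le bI_i/k+b/n$. Hence, by (2) and Lemma 2, the last expectation is at most $bM+bE|Z|^p$. The first sum therefore has norm $O(k^{-1/2})=O(h)$.

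*The second sum.* Let $S=S(x,ah)$, where $a=(4c_2/c)^{1/d}$. For large $n$, (3) gives $(n-1)\mu(S)\ge2c_2nh^d\ge2k$. Let $N_i$ count the indices $j\ne i$ with $X_j\in S$. By Markov's inequality,

$$P(N_i<k)\le2^kE\,2^{-N_i}=2^k\big(1-\tfrac12\mu(S)\big)^{n-1}\le(2/e)^k.\tag{6}$$

If $X_i\in S$, then $|m(X_i)-m(x)|\le Lah$ by (ii). If $X_i\notin S$, then $N_i\ge k$ forces $I_i=0$, so (4) and $W_i\le1$ give $W_i\le\mathbf 1\{N_i<k\}+bh/n$. Consequently

$$\Big|\sum_iW_i\big(m(X_i)-m(x)\big)\Big|\le Lah+\sum_i\Big(\mathbf 1\{N_i<k\}+\frac{bh}n\Big)|m(X_i)-m(x)|.$$

Since $N_i$ is independent of $X_i$, Minkowski's inequality and (6) bound the $L_p$ norm of the right side by

$$Lah+\big(n(2/e)^{k/p}+bh\big)\,\|m(X)-m(x)\|_p.$$

This is $O(h)$, because $k\ge c_1n^{2/(d+2)}$ makes $n(2/e)^{k/p}$ decay faster than every power of $n$.

By (5), $E|m_n(x)-m(x)|^p=O(h^p)=O(n^{-p/(d+2)})$. ∎
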